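# Kantorovich Distance via Few Spanning Trees: Optimal Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kantorovich distance on a weighted graph is the minimum of the Kantorovich distances on its spanning trees. We ask what is lost when this minimum is restricted to $k$ trees chosen before the measures are known, and we answer the question for every $k$. For graphs with $N$ vertices, the best approximation factor is, up to absolute constants,
$$\frac Nk+\log\Big(2+\frac{N}{\log 2k}\Big).$$
The lower bound holds on an unweighted planar graph, even for trees that are not subgraphs.

The upper bound follows from two results on stretch, both built on Hajiaghayi's recent low-stretch spanning trees. First, every graph has a random spanning forest with at most $N/m$ roots and expected stretch $O(\log m)$, independently of $N$. Second, the optimal expected stretch $O(\log N)$ is achieved by a distribution on only $O(N/\log N)$ spanning trees, and this number is optimal.

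## 1. Introduction

This paper is concerned with the number of spanning trees needed to describe optimal transport on a weighted graph $G$. Montrucchio and Pistone [23] proved that the Kantorovich distance (K-distance) on $G$ is a minimum over spanning trees, on each of which it has a closed form. Bigot and Fredes [8] recover a transport plan and a dual potential from an optimal tree, and search for such a tree by simulated annealing. Chung and Robertson [14] search by steepest descent. In these works, every new pair of measures calls for a new search among all spanning trees. We study how well a fixed list of trees, depending only on $G$, can replace that search.

### 1.1. Kantorovich distance and families of spanning trees

Let $G=(\mathcal X,\mathcal E_G,w)$ be a connected simple graph with $N\ge2$ vertices, positive edge weights and shortest-path distance $d_G$. For probability measures $\mu,\nu$ on $\mathcal X$, the K-distance $K_{d_G}(\mu,\nu)$ is the minimum of $\sum_{x,y}d_G(x,y)\gamma(x,y)$ over the couplings $\gamma$ of $\mu$ and $\nu$. With $\mathrm{ST}(G)$ the set of spanning trees, the result of [23] reads
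$$K_{d_G}(\mu,\nu)=\min_{T\in \mathrm{ST}(G)}K_{d_T}(\mu,\nu).$$

**Definition 1.1.** The *distortion* of a family $\mathcal T\subset\mathrm{ST}(G)$ is the least $D$ such that
$$\min_{T\in\mathcal T}K_{d_T}(\mu,\nu)\le D\,K_{d_G}(\mu,\nu)\quad\text{for all }\mu,\nu.$$
We write $D(N,k)$ for the least $D$ such that every graph with $N$ vertices has a family of at most $k$ spanning trees with distortion at most $D$.

Throughout, logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line.

To our knowledge $D(N,k)$ has not been studied, but earlier work bounds it for some values of $k$.

- A minimum spanning tree gives $D(N,1)\le N-1$.
- A random tree with expected stretch $D$ preserves K-distances within a factor $D$ on average [11]. Following [2, 5, 17, 1], Hajiaghayi [20] obtained expected stretch $O(\log N)$ with at most $|\mathcal E_G|$ spanning trees. Hence $D(N,N^2)=O(\log N)$.
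- The count of extreme Lipschitz functions by Gordon and Petrov [19] leads to $D(N,4^N)=1$; see Lemma 2.1.

For Dirac measures, Definition 1.1 is the spanning version of a tree cover [6]. That problem behaves very differently: $k$ trees, not necessarily spanning, achieve distortion $N^{O(1/k^2)}\log N$ [24].

### 1.2. Main contributions

Our main result (Theorem 5.1) is that, for all $N\ge2$ and $k\ge1$,
$$D(N,k)=\Theta\left(\frac Nk+\log\Big(2+\frac N{\log 2k}\Big)\right).\tag{1.1}$$

#### 1.2.1. The number of trees needed for a given distortion

Solving (1.1) for $k$, the number of trees needed for distortion $D$ in the worst case is
$$\Theta(N/D)\quad\text{if }C\log N\le D\le N,\qquad\qquad \exp\big(Ne^{-\Theta(D)}\big)\quad\text{if }C\le D\le c\log N.$$
Thus a sublinear number of trees achieves distortion $O(\log N)$, while distortion $o(\log N)$ requires $\exp(N^{1-o(1)})$ trees. The second regime already occurs on the square lattice used in the experiments of [8].

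#### 1.2.2. Random forests whose stretch does not depend on $N$

Theorem 3.1 gives a random rooted spanning forest with at most $N/m$ roots and expected stretch $O(\log m)$. Reducing a graph to the roots of a forest is a standard step in flow algorithms [21, 13], where the loss is polylogarithmic in $N$. A loss depending only on $m$ is what allows us to go below distortion $\log N$.

#### 1.2.3. The optimal support of a probabilistic tree embedding

Theorem 4.2 gives, for every $k$, spanning trees $T_1,\dots,T_k$ with
$$\frac1k\sum_{i=1}^k d_{T_i}(x,y)\le C\Big(\frac Nk+\log N\Big)d_G(x,y)\quad\text{for all }x,y.$$
This is optimal for every $k$. In particular, $O(N/\log N)$ spanning trees suffice for logarithmic stretch. The best earlier bounds that we know are $|\mathcal E_G|$ spanning trees [20], and $O(N\log N)$ trees that need not be spanning [12, 17].

### 1.3. Organization of the paper

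Section 2 relates the K-distance to rooted forests and states the theorem of [20], which we use as a black box. Section 3 constructs the random forests. Section 4 derives the two upper bounds. Section 5 proves the lower bounds and (1.1), and Section 6 concludes.

## 2. A connection between the Kantorovich distance and rooted forests

In this section, we show how spanning trees of a smaller graph yield spanning trees of $G$ with controlled transport cost.

### 2.1. Flows, potentials and exact families

Fix an orientation $(x_e,y_e)$ of each edge $e$. A *flow* for a function $\xi$ of total mass zero is a vector $f$ with $\xi=\sum_e f_e(\delta_{x_e}-\delta_{y_e})$. The Arens–Eells norm of $\xi$ is
$$\|\xi\|_G=\min_f\sum_e|f_e|w(e)=\max\Big\{\sum_xu(x)\xi(x):\ |u(x_e)-u(y_e)|\le w(e)\text{ for all }e\Big\}.\tag{2.1}$$
One has $K_{d_G}(\mu,\nu)=\|\mu-\nu\|_G$; see [23, 8]. By homogeneity, Definition 1.1 may be tested on all $\xi$ of mass zero.

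The next lemma is essentially due to Gordon and Petrov [19], who treat generic metrics by means of degree sequences. We include a proof for graphs.

**Lemma 2.1.** *Every connected weighted graph $H$ with $n$ vertices has a family of at most $\binom{2n-2}{n-1}\le4^n$ spanning trees over which $\min_T\|\xi\|_T=\|\xi\|_H$ for all $\xi$.*

*Proof.* There are finitely many families, and the norms are continuous in $w$. We may therefore assume that no signed sum of the weights around a cycle vanishes.

Let $u$ be an extreme point of the polytope of potentials in (2.1) that vanish at a fixed vertex. Call an arc $(x,y)$ *tight* if $u(x)-u(y)=w(x,y)$. The tight arcs form a connected spanning subgraph by extremality, and they contain no cycle by our assumption. So they form a spanning tree $T_u$. For any $\xi$, the maximum in (2.1) is attained at some such $u$. By complementary slackness, an optimal flow is supported on $T_u$, so $\|\xi\|_{T_u}=\|\xi\|_H$.

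It remains to count extreme points. Let $u\ne u'$ be two of them, and let $Y$ be the proper subset on which $\phi=u-u'$ is maximal. If $(x,y)$ is tight for $u$, then $\phi(x)\ge\phi(y)$, with equality only if the arc is also tight for $u'$. Hence every arc of $T_u$ with head in $Y$ is an arc of $T_{u'}$ with both ends in $Y$. The tree $T_{u'}$ also has an arc $(x,y)$ with exactly one end in $Y$. That end is $y$, since $\phi(x)\le\phi(y)$.

The in-degree sequences of $T_u$ and $T_{u'}$ therefore differ. There are $\binom{2n-2}{n-1}$ sequences of $n$ non-negative integers with sum $n-1$. ∎

### 2.2. The core of a rooted forest

A spanning forest $F$ of $G$ is *rooted at* $S\subset\mathcal X$ if each component contains exactly one vertex of $S$. Let $\rho(x)$ be the root of the component of $x$. An edge $e=\{x,y\}$ of $G$ is *crossing* if $\rho(x)\ne\rho(y)$. The following notions are, up to small changes, those of [13].

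**Definition 2.1.** For an edge $e=\{x,y\}$, set
$$\ell_F(e)=\begin{cases}d_F(x,\rho(x))+w(e)+d_F(y,\rho(y))&\text{if $e$ is crossing},\\ d_F(x,y)&\text{otherwise}.\end{cases}$$
The *stretch* of $e$ is $\mathrm{str}_F(e)=\ell_F(e)/w(e)$. We let $\mathrm{str}^\times_F(e)$ equal $\mathrm{str}_F(e)$ if $e$ is crossing, and $0$ otherwise.

The *core* $G_F$ is the graph on $S$ in which two roots are adjacent when some edge $e$ of $G$ joins their components. The weight of this core edge is the minimum of $\ell_F(e)$ over such $e$. We fix a minimizer as its representative.

For a spanning tree $T$, this gives $\mathrm{str}_T(e)=d_T(x,y)/w(e)$. With $\max\emptyset=0$, we also put
$$J_F(x)=\max_{e\ni x}\mathrm{str}_F^\times(e),\qquad L_T(x)=\max_{e\ni x}\mathrm{str}_T(e).$$
Given $U\in\mathrm{ST}(G_F)$, adding to $F$ the representatives of the edges of $U$ yields a spanning tree $T$ of $G$, called the *lift* of $U$. It satisfies $d_T\le d_U$ on $S$. The quantity $L_U$ is always computed in the graph $G_F$.

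**Lemma 2.2.** *Let $F$ be rooted at $S$.*

(i) *If $T$ is the lift of $U$, then for every edge $e$ and either endpoint $x$ of $e$,*
$$\mathrm{str}_T(e)\le \mathrm{str}_F(e)+\mathrm{str}_F^\times(e)\,L_U(\rho(x)).$$

(ii) *There is a family $\mathcal T_F\subset\mathrm{ST}(G)$ of size at most $4^{|S|}$ such that, for every $\xi$ and every flow $f$ for $\xi$,*
$$\min_{T\in\mathcal T_F}\|\xi\|_T\le2\sum_e|f_e|\,\ell_F(e).$$

*Proof.* Statement (i) is clear for a non-crossing edge. If $e=\{x,y\}$ is crossing, then $\{\rho(x),\rho(y)\}$ is a core edge of weight at most $\ell_F(e)$. Hence
$$d_T(x,y)\le\ell_F(e)+d_U(\rho(x),\rho(y))\le\ell_F(e)\big(1+L_U(\rho(x))\big).$$

For (ii), let $\mathcal T_F$ consist of the lifts of the family given by Lemma 2.1 for $G_F$. Put
$$\xi'=\sum_ef_e(\delta_{\rho(x_e)}-\delta_{\rho(y_e)}),\qquad B=\sum_e|f_e|\ell_F(e).$$
Choose $U$ in that family with $\|\xi'\|_U=\|\xi'\|_{G_F}$, and let $T$ be its lift. Then $\|\xi'\|_T\le\|\xi'\|_U\le B$. For every edge $e$, the function $\delta_{x_e}-\delta_{\rho(x_e)}+\delta_{\rho(y_e)}-\delta_{y_e}$ has norm at most $\ell_F(e)$ in $T$. So $\|\xi-\xi'\|_T\le B$ as well. ∎

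### 2.3. Low-stretch spanning trees

**Theorem 2.1** (Hajiaghayi [20]). *Let $H$ be a connected weighted graph with $n$ vertices, let $r$ be a vertex, and let $a_e\ge0$ for each edge $e$. There is a spanning tree $T$ of $H$ with*
$$\sum_ea_e\,d_T(x_e,y_e)\le C\log(2n)\sum_ea_ew(e)\quad\text{and}\quad d_T(r,x)\le C\,d_H(r,x)\ \text{ for all }x.$$

The first inequality is (2) in [20]. The second is the constant distortion from the protected path of that construction [20, Sections 2.1 and 4]. In the initial instance, this path is a single arbitrary root [20, Section 3].

**Corollary 2.1.** *In the same setting, there is a random spanning tree $T$ with $\mathbb E\,\mathrm{str}_T(e)\le C\log(2n)$ for all $e$, which always satisfies*
$$d_T(r,\cdot)\le C\,d_H(r,\cdot)\quad\text{and}\quad\max_e\mathrm{str}_T(e)\le Cn\log^2(2n).$$

*Proof.* Apply the minimax theorem to the trees satisfying the root bound. This gives a random tree with all the required properties except the last.

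By [3], $H$ has a spanning subgraph $H'$ with at most $Cn$ edges and $d_{H'}\le C\log(2n)\,d_H$. By Markov's inequality, the event $\sum_{e\in H'}\mathrm{str}_T(e)\le Cn\log(2n)$ has probability at least $1/2$. On this event $d_T\le Cn\log(2n)\,d_{H'}$, which gives the last property. Conditioning on the event at most doubles the expected stretches. ∎

## 3. Theoretical results: random forests with few roots

In this section, we construct the forests used in both upper bounds.

### 3.1. A random partition

We use the exponential shifts of Miller, Peng and Xu [22], truncated as in Filtser [18].

**Lemma 3.1.** *Let $H$ be a possibly disconnected graph with non-negative edge lengths, and let $b>0$ and $M\ge1$. Let $A_1,A_2,\dots$ be finitely many vertex sets. Suppose that each vertex is within distance $b$ of at least one of them, and within distance $2b$ of at most $M$ of them. Then there is a random partition of the vertices into possibly empty parts $V_1,V_2,\dots$ such that:*

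(a) *each $x\in V_j$ is joined to $A_j\cap V_j$ by a path inside $V_j$ of length at most $2b$;*

(b) *for every $x$ and $r\ge0$, the probability that some vertex within distance $r$ of $x$ lies in another part is at most $4r\log(M+1)/b$.*

*Proof.* Let $\beta=\log(M+1)/b$. Take independent variables $Z_j$ with density proportional to $e^{-\beta z}$ on $[0,b]$. Assign $x$ to the index that maximizes $\psi_j(x)=Z_j-d_H(x,A_j)$; this index is almost surely unique.

The maximum is at least $-b$, so the winning index $j$ has $d_H(x,A_j)\le2b$. Along a shortest path from $x$ to $A_j$, the function $\psi_j$ increases at least as fast as any other $\psi_i$. This proves (a).

If the event in (b) occurs, the winner $j$ at $x$ satisfies $t_j<Z_j\le t_j+2r$, where
$$t_j=d_H(x,A_j)+\max_{i\ne j}\psi_i(x)$$
is independent of $Z_j$. The density of $Z_j$ at $z\in[0,b]$ equals $\beta\,(\mathbb P(Z_j>z)+1/M)$. Therefore
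$$\mathbb P(t_j<Z_j\le t_j+2r)\le2r\beta\,\big(\mathbb P(Z_j>t_j)+1/M\big).$$
The events $\{Z_j>t_j\}$ are disjoint, and at most $M$ indices can win at $x$. Summing over these indices gives (b). ∎

### 3.2. Construction of the forest

We allow vertex weights $\lambda$, which serve as priorities in Section 4.2. Section 4.1 needs only $\lambda\equiv1$ and the first bound in (i).

**Theorem 3.1.** *Let $\lambda:\mathcal X\to[1,\infty)$ have total mass $\Lambda$, and let $2\le m\le\Lambda$. There is a set $S$ with $|S|\le\Lambda/m$ and $\lambda<m$ outside $S$, and a random spanning forest $F$ rooted at $S$, such that for all edges $e$ and vertices $x$:*

(i) *$\mathbb E\,\mathrm{str}_F(e)\le C\log m$ and $\mathbb E\,\mathrm{str}^\times_F(e)\le C\log(2|S|)$;*

(ii) *always $\mathrm{str}_F(e)\le Cm\log^2m$, and $\mathrm{str}_F(e)\le C$ if $e$ has an endpoint in $S$;*

(iii) *always $J_F(x)\le Cm/\lambda(x)$ if $x\notin S$;*

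(iv) *$\mathbb P(J_F(x)\ge t)\le C\log(2|S|)/t$ for all $t>0$.*

The idea is to cut $G$ into blocks of fewer than $m$ vertices, each attached directly to a layer closer to $S$. Paths to the roots then stay short, and Corollary 2.1 is applied only inside the blocks. The set $S$ is a density net in the sense of [10]. Working scale by scale in the distance to a terminal set comes from the 0-extension problem [9, 16], and contracting short edges goes back to [5].

*Proof.* **Step 1: the roots.** Let $R(x)$ be the least radius for which the closed ball $B(x,R(x))$ has $\lambda$-mass at least $m$. Scan the vertices in non-decreasing order of $R$, and put $x$ in $S$ if its ball is disjoint from those of the vertices already chosen.

The chosen balls are disjoint, so $|S|\le\Lambda/m$. Vertices with $\lambda(x)\ge m$ have $R(x)=0$ and are all chosen. The function $h=d_G(\cdot,S)$ satisfies $h\le2R$, whence
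$$\lambda\big(\{y:d_G(x,y)<h(x)/2\}\big)<m\quad\text{for all }x.\tag{3.1}$$

**Step 2: short edges.** Call $e$ *short* if one of its endpoints $z$, called its owner, satisfies
$$w(e)\le \frac{h(z)\lambda(z)}{24m}.$$
An owner lies outside $S$, so $w(e)\le h(z)/24$. Consequently $w(e)\le h/23$ at both endpoints. Let $w'$ vanish on short edges and equal $w$ elsewhere.

*Claim. A simple path from $x\notin S$ of $w'$-length at most $h(x)/8$ has $w$-length at most $h(x)/4$.*

Suppose not, and take the first initial segment whose $w$-length exceeds $h(x)/4$. Its last edge has weight at most $h(x)/8$. This is clear if that edge is not short, and otherwise its weight is at most $\frac1{23}\cdot\frac54h(x)$.

The segment therefore stays within distance $3h(x)/8$ of $x$. Its vertices satisfy $h\le\frac32h(x)$, and they have total mass less than $m$ by (3.1). Each of them owns at most two edges of the segment, so the short edges of the segment have total weight at most
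$$2\cdot\tfrac32h(x)\cdot\frac{m}{24m}=\frac{h(x)}8.$$
The segment thus has $w$-length at most $h(x)/4$. This contradiction proves the claim.

Let $h'$ be the $w'$-distance to $S$. By the claim, $h/8\le h'\le h$.

**Step 3: layers, cells and blocks.** Choose $\theta$ uniformly in $[0,1]$, and set $a_i=(33/32)^{i+\theta}$ for $i\in\mathbb Z$. The *layers*
$$\mathcal Y_i=\{x:a_i\le h'(x)<a_{i+1}\}$$
partition $\mathcal X\setminus S$. We build $F$ on the non-empty layers in increasing order, with fresh randomness at each stage.

Fix a layer and put $b=a_i/32$. For $x\in\mathcal Y_i$ we have $4b\le h(x)/8$. By the claim and (3.1),
$$\text{fewer than $m$ vertices lie within $w'$-distance $4b$ of }x.\tag{3.2}$$

Call $v\in\mathcal Y_i$ an *entrance* if it has a neighbour $v^-$ with
$$h'(v^-)<a_i\quad\text{and}\quad h'(v)=h'(v^-)+w'(v,v^-).$$
Fix one such neighbour. The edge $\{v,v^-\}$ is not short, so its weight is at most $h'(v)$. The root $\rho(v^-)$ is already defined. Following a $w'$-shortest path to $S$ shows that every vertex of $\mathcal Y_i$ is within $w'$-distance $b$ of an entrance in the induced graph $G[\mathcal Y_i]$.

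We now apply Lemma 3.1 twice, with the lengths $w'$.

1. For $s\in S$, let $A_s$ be the set of entrances $v$ with $\rho(v^-)=s$. These sets are disjoint. By (3.2), the lemma applies to $G[\mathcal Y_i]$ with parameter $b$ and $M=\min(m,|S|)$. We call its parts $V_s$ *cells*.
2. In each $G[V_s]$, use the singletons $\{v\}$ with $v\in A_s\cap V_s$. By (a) and (3.2), the lemma applies with parameter $2b$ and $M=m$. We call its non-empty parts *blocks*.

A block $Q$ contains its entrance $v$, and $G[Q]$ has $w'$-radius at most $4b$ about $v$. Hence $|Q|<m$, and by the claim the $w$-radius of $G[Q]$ about $v$ is at most $h(v)/4$.

For each block, add to $F$ the edge $\{v,v^-\}$ and a random spanning tree of $(G[Q],w)$ given by Corollary 2.1 with root $v$. The result is a forest rooted at $S$, in which every vertex of $V_s$ has root $s$.

**Step 4: deterministic bounds.** From $x\in\mathcal Y_i$, the forest reaches $S$ or a lower layer within length $Ch(v)/4+h'(v)\le Ca_i$. Summing a geometric series gives $d_F(x,\rho(x))\le Ch'(x)$. Since $h'$ is $1$-Lipschitz, there is an absolute constant $C_1$ such that
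$$\mathrm{str}_F(e)\le C_1\Big(1+\frac{h'(x)}{w(e)}\Big)\quad\text{for every edge $e$ and either endpoint }x.\tag{3.3}$$
This proves the second part of (ii).

The endpoints of a short edge lie in the same layer. By (b) with $r=0$, they almost surely lie in the same block, and we discard the exceptional null event. An edge $e$ not contained in a block is therefore not short, and (3.3) gives
$$\mathrm{str}_F(e)\le C_1\big(1+24m/\lambda(x)\big)$$
for either endpoint $x$. This proves (iii). Together with Corollary 2.1 for the edges inside blocks, it also proves (ii).

**Step 5: probability bounds.** Let $x\notin S$ and $r>0$. Some $a_i$ lies in $[h'(x)-r,h'(x)+r]$ with probability at most $Cr/h'(x)$. If none does, every edge at $x$ of weight at most $r$ stays in the layer of $x$. In that layer $b\ge h'(x)/33$. Applying (b) conditionally on the earlier choices gives
$$\mathbb P(\text{some edge at $x$ of weight}\le r\text{ leaves the cell of }x)\le \frac{Cr\log(2\min(m,|S|))}{h'(x)},\tag{3.4}$$
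$$\mathbb P(\text{some edge at $x$ of weight}\le r\text{ leaves the block of }x)\le \frac{Cr\log m}{h'(x)}.\tag{3.5}$$

We prove (i). By (ii), we may assume that $e$ has no endpoint in $S$. The event that $e$ lies inside a block contributes at most $C\log m$ to $\mathbb E\,\mathrm{str}_F(e)$, by Corollary 2.1. Its complement contributes at most $C\log m$, by (3.3) and (3.5) with $r=w(e)$. A crossing edge leaves a cell, so (3.3) and (3.4) give the second bound in (i).

Finally, (iv) is trivial for $t<2C_1$ once $C$ is large. Suppose that $t\ge2C_1$ and $J_F(x)\ge t$. By (3.3), $x\notin S$ and some crossing edge at $x$ has weight at most $2C_1h'(x)/t$. Now (3.4) gives (iv). ∎

## 4. Two families of spanning trees and their properties

We give one construction for each term of (1.1). The first solves transport exactly on the core. The second selects trees one at a time, giving priority to the vertices at which earlier trees had large stretch.

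### 4.1. Many trees: exact transport on the core

**Theorem 4.1.** *For $2\le m\le N$, the graph $G$ has a family of at most $N^24^{N/m}$ spanning trees with distortion at most $C\log m$.*

*Proof.* Apply Theorem 3.1 with $\lambda\equiv1$. By Carathéodory's theorem, the vector $(\mathbb E\,\ell_F(e))_e$ is a convex combination of the vectors $(\ell_F(e))_e$ of at most $|\mathcal E_G|+1\le N^2$ forests rooted at $S$. Take the union of their families $\mathcal T_F$.

Given $\xi$ and an optimal flow $f$ for it, one of these forests satisfies
$$\sum_e|f_e|\ell_F(e)\le C\log m\sum_e|f_e|w(e)=C\log m\,\|\xi\|_G.$$
Lemma 2.2(ii) concludes the proof. ∎

### 4.2. Few trees: spreading the large stretches

#### 4.2.1. Random trees with priorities

The next two lemmas use the same observation. Let $F$ be given by Theorem 3.1, and give the core the vertex weights
$$\lambda'(s)=\max(1,\lambda(s)/m).$$
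Their total is $\Lambda'\le2\Lambda/m$. If $U\in\mathrm{ST}(G_F)$ satisfies $L_U\le A\Lambda'/\lambda'$ on $S$, then
$$J_F(x)\,L_U(\rho(x))\le CA\,\Lambda/\lambda(x)\quad\text{for all }x.\tag{4.1}$$
For $x\notin S$, this follows from (iii) and $\lambda'\ge1$. For $x\in S$, it follows from $J_F(x)\le C$ and $\lambda'(x)\ge\lambda(x)/m$.

Moreover, $J_F\le Cm$ everywhere. Integrating (iv) therefore gives, for $1\le t\le m$,
$$\mathbb E\,(J_F(x)-t)^+\le C\log(2|S|)\log(2m/t).\tag{4.2}$$

**Lemma 4.1.** *For each $\varepsilon\in(0,1]$ there is a constant $A_\varepsilon$ with the following property. Every connected weighted graph, with vertex weights $\lambda\ge1$ of total $\Lambda$, has a random spanning tree $T$ such that for all $x$,*
$$L_T(x)\le A_\varepsilon\Lambda/\lambda(x)\ \text{ always},\qquad\mathbb E\,L_T(x)\le A_\varepsilon\Lambda^\varepsilon.$$

*Proof.* For $\varepsilon=1$ we use a reweighted minimum spanning tree, as in [15]. Put $\lambda_e=\lambda(x_e)+\lambda(y_e)$, and let $T$ be a minimum spanning tree for the weights $w(e)/\lambda_e$. Every edge $e'$ on the tree path between the endpoints of $e$ has $w(e')\le w(e)\lambda_{e'}/\lambda_e$. Summing along the path gives $\mathrm{str}_T(e)\le2\Lambda/\lambda_e$. So we may take $A_1=2$.

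We now show that the statement for $\varepsilon$ implies the statement for $\varepsilon-\varepsilon^2/4$. This suffices, because the iterates of this map tend to $0$.

Let $m=\Lambda^{\varepsilon/3}$. If $m<2$, then $\Lambda$ is bounded in terms of $\varepsilon$, and the tree above works. Otherwise, draw $F$ from Theorem 3.1. Given $F$, draw $U$ by applying the statement for $\varepsilon$ to $(G_F,\lambda')$. By Lemma 2.2(i), the lift $T$ satisfies
$$L_T(x)\le\max_{e\ni x}\mathrm{str}_F(e)+J_F(x)L_U(\rho(x)).$$

For $x\in S$, the first term is at most $C$. For $x\notin S$, it is at most $Cm\log^2m\le Cm^3/\lambda(x)$. In both cases it is at most $C\Lambda/\lambda(x)$. The second term is bounded by (4.1), so the deterministic bound holds.

By (4.2) with $t=1$, we have $\mathbb E\,J_F(x)\le C\log^2\Lambda$. Conditioning on $F$, we get
$$\mathbb E\,L_T(x)\le Cm\log^2m+CA_\varepsilon(2\Lambda/m)^\varepsilon\log^2\Lambda=O_\varepsilon\big(\Lambda^{\varepsilon-\varepsilon^2/3}\log^2\Lambda\big).$$
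This is $O_\varepsilon(\Lambda^{\varepsilon-\varepsilon^2/4})$. ∎

The bound $\Lambda^\varepsilon$ is weak, but we need it only on a core of polylogarithmic size.

**Lemma 4.2.** *There are absolute constants $A$ and $N_0$ with the following property. Let $N\ge N_0$, and let $\lambda\ge1$ have total mass $2N$. There is a random spanning tree $T$, together with random numbers $\sigma(e),\tau(x)\ge0$, such that always*
$$\mathrm{str}_T(e)\le\sigma(e)+\tau(x_e),\qquad\sigma(e)\le\frac{AN}{\log N},\qquad\tau(x)\le\frac{AN}{\lambda(x)},$$
*and such that $\mathbb E\,\sigma(e)\le A\log N$ and $\mathbb E\,\tau(x)\le A\log N$ for all $e$ and $x$.*

*Proof.* Draw $F$ from Theorem 3.1 with $m=N/\log^3N$. Then $|S|\le\Lambda'\le4\log^3N$. Given $F$, draw $U$ from Lemma 4.1 applied to $(G_F,\lambda')$ with $\varepsilon=1/6$. For every root $s$,
$$L_U(s)\le C\log^3N,\qquad\mathbb E[L_U(s)\mid F]\le C\sqrt{\log N}.$$
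Let $T$ be the lift of $U$, put $t=m/\log N$, and define
$$\sigma(e)=\mathrm{str}_F(e)+\min\big(\mathrm{str}^\times_F(e),t\big)\,L_U(\rho(x_e)),\qquad\tau(x)=(J_F(x)-t)^+\,L_U(\rho(x)).$$

The bound on $\mathrm{str}_T$ follows from Lemma 2.2(i), and the bound on $\tau$ follows from (4.1). By Theorem 3.1(ii),
$$\sigma(e)\le Cm\log^2m+Ct\log^3N\le CN/\log N.$$
Finally, Theorem 3.1(i) and (4.2) give
$$\mathbb E\,\sigma(e)\le C\log N+C\sqrt{\log N}\,\log\log N,\qquad\mathbb E\,\tau(x)\le C\sqrt{\log N}\,(\log\log N)^2.$$
Both are $O(\log N)$. ∎

#### 4.2.2. Selection of the trees

We control $\sigma$ by an exponential potential, as in [12], and $\tau$ by a scalar form of the barrier of Batson, Spielman and Srivastava [7].

**Theorem 4.2.** *For every $k\ge1$ there are $T_1,\dots,T_k\in\mathrm{ST}(G)$, not necessarily distinct, such that for all $\xi$ of mass zero,*
$$\frac1k\sum_{i=1}^k\|\xi\|_{T_i}\le C\Big(\frac Nk+\log N\Big)\|\xi\|_G.$$
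*In particular, the same inequality holds for the distances $d_{T_i}(x,y)$ and $d_G(x,y)$.*

*Proof.* By (2.1) and the triangle inequality, it suffices to prove that
$$\sum_{i=1}^k\mathrm{str}_{T_i}(e)\le C(N+k\log N)\quad\text{for every edge }e.$$
For $N<N_0$, take $k$ copies of a minimum spanning tree. Otherwise set $\Delta=6A\log N$ and $W=AN/\log N$.

We choose outcomes $(T_i,\sigma_i,\tau_i)$ of Lemma 4.2 successively. After $j$ choices, let
$$g_j(x)=2AN+j\Delta-\sum_{i\le j}\tau_i(x),\qquad q_j(e)=\exp\Big(\frac1W\sum_{i\le j}\sigma_i(e)\Big).$$
We maintain the three conditions
$$g_j>0,\qquad\Phi_j:=\sum_x\frac1{g_j(x)}\le\frac1{2A},\qquad\sum_eq_j(e)\le N^2\exp(j\Delta/W).\tag{4.3}$$

They hold for $j=0$. Assume that they hold for $j$, and apply Lemma 4.2 with
$$\lambda(x)=1+\frac{N}{\Phi_j\,g_j(x)}.$$
These weights have total $2N$ and satisfy $\lambda\ge2AN/g_j$. Hence $\tau\le g_j/2$ always.

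Write $\tilde g=g_j+\Delta$. By Markov's inequality, each of the inequalities
$$\sum_x\frac{\tau(x)}{\tilde g(x)^2}\le\frac\Delta2\sum_x\frac1{\tilde g(x)^2},\qquad\sum_eq_j(e)\sigma(e)\le\frac\Delta2\sum_eq_j(e)$$
fails with probability at most $1/3$. Choose as $(T_{j+1},\sigma_{j+1},\tau_{j+1})$ an outcome $(T,\sigma,\tau)$ satisfying both.

Then $g_{j+1}=\tilde g-\tau>0$. Since $1/(1-u)\le1+2u$ on $[0,1/2]$,
$$\Phi_{j+1}\le\sum_x\Big(\frac1{\tilde g}+\frac{2\tau}{\tilde g^2}\Big)\le\sum_x\Big(\frac1{\tilde g}+\frac\Delta{\tilde g^2}\Big)\le\sum_x\Big(\frac1{\tilde g}+\frac\Delta{g_j\tilde g}\Big)=\Phi_j.$$
Since $\sigma\le W$ and $\exp(u)\le1+2u$ on $[0,1]$, we also have
$$\sum_eq_{j+1}(e)\le(1+\Delta/W)\sum_eq_j(e).$$
So (4.3) holds for $j+1$.

For $j=k$, the first and third conditions give
$$\sum_i\tau_i(x)\le2AN+k\Delta,\qquad\sum_i\sigma_i(e)\le2W\log N+k\Delta=2AN+k\Delta.$$
Therefore $\sum_i\mathrm{str}_{T_i}(e)\le4AN+12Ak\log N$. ∎

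## 5. Lower bounds on the cycle and the square lattice

The lower bounds hold for a larger class of trees. Call a weighted tree $T$ *dominating* if its vertex set contains $\mathcal X$ and $d_T\ge d_G$ on $\mathcal X$. Definition 1.1 extends to families of such trees, and their distortion is at least $1$. All graphs $G$ in this section have unit weights.

### 5.1. One long edge on every square

The following lemma is a variant of the lower bound for cycles of Rabinovich and Raz [25].

**Lemma 5.1.** *Suppose that $d_T$ dominates the $\ell_1$ distance on the lattice points of the boundary of $[0,s]^2$, where $s\ge1$ is an integer. Then some unit edge $\{x,y\}$ of this boundary has $d_T(x,y)\ge s$.*

*Proof.* Let $L$ be the maximum of $d_T(x,y)$ over these edges. Split the boundary into three paths: the left side, the bottom side, and the other two sides together. Let $o$ be the median in $T$ of their three endpoints.

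The tree path between the ends of each of the three paths contains $o$. So each of them has an edge whose tree path contains $o$, and hence a vertex within $d_T$-distance $L/2$ of $o$. The three vertices obtained are pairwise within $\ell_1$ distance $L$. But a point of the right side is at distance at least $s$ from the left side, and a point of the top side is at distance at least $s$ from the bottom side. Thus $L\ge s$. ∎

**Proposition 5.1.** *On the cycle with $4s$ vertices, every family of $k$ dominating trees has distortion at least $s/k$.*

*Proof.* Identify the cycle with the boundary of $[0,s]^2$. Its distance dominates the $\ell_1$ distance. By Lemma 5.1, for each tree $T_i$ there is an edge $\{x_i,y_i\}$ of the cycle with $d_{T_i}(x_i,y_i)\ge s$. The functional
$$\phi_i(\xi)=\sum_zd_{T_i}(x_i,z)\,\xi(z)$$
satisfies $|\phi_i(\xi)|\le\|\xi\|_{T_i}$, and it has norm at least $s$ with respect to $\|\cdot\|_G$.

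Ball's plank theorem [4] states that, given $k$ functionals of norm one on a finite-dimensional real normed space, there is a point of the unit ball at which all have absolute value at least $1/k$. It yields $\xi$ with $\|\xi\|_G\le1$ and $\|\xi\|_{T_i}\ge s/k$ for every $i$. ∎

### 5.2. Independent displacements on the lattice

Spanning trees of the lattice have logarithmic average stretch [2]. We use a truncated form of this fact in many separated boxes at once, so that a single pair of measures is bad for exponentially many trees.

**Proposition 5.2.** *On the $p\times p$ lattice, with $N=p^2\ge4$, every family of $k$ dominating trees has distortion at least $c\log(2+N/\log2k)$.*

*Proof.* Let $q=\lfloor(N/(8\log2k))^{1/4}\rfloor$. Since the distortion is at least $1$, it suffices to prove the lower bound $\frac14\log q-\frac32$ when $q\ge2$.

In that case $2q\le q^2\le p$. So the lattice contains
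$$M=\lfloor p/(2q)\rfloor^2\ge \frac{N}{16q^2}$$
boxes of side length $q$ at mutual distance at least $q$.

Fix a box and a dominating tree $T$. For $1\le s\le q$, the box contains $(q+1-s)^2$ squares of side $s$, and an edge lies on the boundary of at most $2s$ of them. By Lemma 5.1, at least $(q+1-s)^2/(2s)$ edges of the box have $d_T\ge s$. The box has $2q(q+1)$ edges, so a uniformly random edge $\{x,y\}$ of the box satisfies
$$\mathbb E\min\big(d_T(x,y),q\big)\ge\frac1{2q(q+1)}\sum_{s=1}^q\frac{(q+1-s)^2}{2s}\ge\frac{\log q-2}4.\tag{5.1}$$

Choose independently a uniformly random edge $\{x_j,y_j\}$ in each box, and put
$$\mu=\frac1M\sum_{j=1}^M\delta_{x_j},\qquad\nu=\frac1M\sum_{j=1}^M\delta_{y_j}.$$
Then $K_{d_G}(\mu,\nu)=1$. In any coupling, the mass at $x_j$ goes either to $y_j$ or to another box. Hence
$$K_{d_T}(\mu,\nu)\ge\frac1M\sum_{j=1}^M\min\big(d_T(x_j,y_j),q\big).$$

The summands are independent and lie in $[0,q]$. By Hoeffding's inequality and (5.1),
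$$\mathbb P\Big(K_{d_T}(\mu,\nu)<\tfrac14\log q-\tfrac32\Big)\le \exp\Big(-\frac{2M}{q^2}\Big)\le \exp\Big(-\frac N{8q^4}\Big)\le\frac1{2k}.$$
A union bound gives one pair $(\mu,\nu)$ for which all $k$ trees have cost at least $\frac14\log q-\frac32$. ∎

### 5.3. The optimal distortion

**Theorem 5.1.** *For all $N\ge2$ and $k\ge1$,*
$$c\left(\frac Nk+\log\Big(2+\frac N{\log2k}\Big)\right)\le D(N,k)\le C\left(\frac Nk+\log\Big(2+\frac N{\log2k}\Big)\right).$$
*For each $N$, a single unweighted planar graph satisfies the lower bound for all $k$, even for families of dominating trees.*

*Proof.* Since $1\le D(N,k)\le N-1$, we may assume that $N\ge32$.

If $k<N^4$, then $\log N\le C\log(2+N/\log2k)$, and Theorem 4.2 gives the upper bound. If $k\ge N^4$, put $m=\max(2,3N/\log k)$. Then $m\le N$ and
$$N^24^{N/m}\le\sqrt k\cdot\sqrt k=k.$$
So Theorem 4.1 gives the upper bound.

For the lower bound, take the lattice with $p=\lfloor\sqrt{N/2}\rfloor$ and the cycle with $4\lfloor N/8\rfloor$ vertices. Glue them at one vertex, and add pendant vertices until there are $N$ vertices. The lattice and the cycle are both isometric subgraphs, so Propositions 5.1 and 5.2 apply to measures supported on them. The larger of the two bounds is at least half their sum. ∎

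**Remark 5.1.** The same graph shows that Theorem 4.2 is optimal for every $k$, even among non-uniform distributions on $k$ dominating trees. Indeed, by (2.1), the distortion of the support is at most the maximal expected stretch of an edge. Proposition 5.1 then gives the term $N/k$, and (5.1) applied to the whole lattice gives the term $\log N$.

## 6. Conclusion and perspectives

We have determined, up to absolute constants, how well $k$ spanning trees chosen in advance can approximate all Kantorovich distances on a graph with $N$ vertices. The worst-case distortion decreases like $N/k$ until $k$ reaches $N/\log N$. It then stays of order $\log N$ up to $k=\exp(N^{1-\varepsilon})$, for any fixed $\varepsilon>0$. It becomes bounded only when $k$ is exponential in $N$.

We have not studied running times. The proof of Theorem 4.1 reduces the search for a good tree to searches on cores with at most $N/m$ vertices, at the price of a factor $O(\log m)$. It would be interesting to test the algorithms of [8, 14] on these cores. Another open problem is to approximate, for a given graph and a given distortion, the smallest size of a family achieving it.
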